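\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Flt}{\mathbb{F}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\Rl}{\mathsf{R}}
\newcommand{\Nx}{\mathsf{X}}
\newcommand{\Al}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\exend}{\hfill$\lozenge$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\textsc{On Rounding Metric Information \\ in Timed Games and Linear Temporal Logic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
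This paper shows that the magnitude of time constants stops being a source of complexity once each constant is granted a relative tolerance $\eps$.
Every turn-based timed parity game $\Gm$ with $k$ clocks and no diagonal guards, over discrete or dense time, reduces to an untimed parity game of size $(|\Gm|/\eps)^{O(k^2)}$, where $|\Gm|$ does not count the digits of the constants.
The protagonist wins the untimed game if she wins $\Gm$, and only if she wins $\Gm$ with the constants moved in her favor by a fraction $\eps$.
For a fixed number of clocks, this gives a fully polynomial approximation scheme for timed reachability, safety, and B\"uchi games, although exact reachability games are EXPTIME-complete with two clocks.
It also gives a polynomial-time algorithm that, with high probability, solves such games exactly after their constants are independently perturbed.
Finally, every LTL formula with $n$ symbols and arbitrarily large distances has a next-free counterpart of size $\poly(n,1/\eps)$ that is equi-satisfiable up to the tolerance, with no assumption on the variability of models.
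\end{abstract}

\section{Introduction and motivation}
Real-time specifications often mix very different time scales: a controller reacts within milliseconds, is serviced every few hours, and is replaced after some years.
The standard decision procedures measure everything in the finest unit, so their cost grows with the numerical value of the largest constant.
For exact answers this cannot be avoided.
Satisfiability of linear temporal logic (LTL) with distances in binary is EXPSPACE-complete \cite{AH93,AH94}.
With only two clocks, reachability is PSPACE-complete in timed automata \cite{FJ15} and EXPTIME-complete in timed games \cite{JSL08,JT07}.

Furia and Spoletini \cite{FS09} asked when this metric information can be discarded.
Their goal was to replace a metric formula by a \emph{qualitative} one, without the next operator, whose size does not depend on the distances.
They proposed to do so for models of bounded variability, where events are sparse.
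Their construction retains too little to be exact, because even sparse models are sensitive to arithmetic coincidences among the distances (Example~\ref{ex:coincidence}).
Sparseness also fails whenever a fast component is active throughout the cycle of a slow one.

The present paper reaches that goal under a different premise: a constant $d$ is meaningful only up to an error $\eps d$.
The tolerance is relative, so milliseconds are still measured to a fraction of a millisecond in a specification that also mentions years.
The result holds for games as well as for formulas.

The main theorem (Theorem~\ref{th:games}) concerns turn-based timed parity games whose guards compare single clocks with constants.
Let $\Gm^\eps$ be the game $\Gm$ with every constant $d$ moved by $\fl{\eps d}$ in favor of the protagonist, Eve.
From $\Gm$ and $\eps$ one can build an untimed parity game $\Hm$ such that
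\[
\text{Eve wins }\Gm \quad\Longrightarrow\quad \text{Eve wins }\Hm \quad\Longrightarrow\quad \text{Eve wins }\Gm^\eps .
\]
With $k$ clocks, $\Hm$ has size $(|\Gm|/\eps)^{O(k^2)}$, however large the constants are and however many time scales they span.
There are three consequences.
\begin{itemize}
\item With a fixed number of clocks and priorities, timed games have a fully polynomial approximation scheme, in the sense of the two implications above (Corollary~\ref{cor:fptas}).
\item Under the same restrictions, if each occurrence of a constant is perturbed independently by a small random factor, then the \emph{exact} winner can be found in polynomial time with high probability (Corollary~\ref{cor:smoothed}).
\item Up to the tolerance, satisfiability of discrete-time metric LTL reduces to satisfiability of a qualitative formula of size polynomial in $1/\eps$ and in the number of symbols. Realizability is decidable, in the same sense, in time doubly exponential in these two parameters (Theorem~\ref{th:ltl}).
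\end{itemize}
In both theorems the dependence on $1/\eps$ cannot be made polylogarithmic (Proposition~\ref{prop:limit}).

The game $\Hm$ is simple: it stores the differences between clocks as short floating-point numbers, and rounds every sum upward.
Its correctness is less evident.
A play may add exponentially many tiny amounts to a large number, and rounding then makes an old clock run exponentially too fast.
Thus the plays of $\Hm$ do not approximate those of $\Gm$.
The winner is nevertheless preserved, because Eve can cancel the accumulated error by cutting and pasting plays of a winning strategy as the game proceeds.

\paragraph{Outline.}
After a review of related work, Section~\ref{sec:defs} defines formulas, games, and their relaxations.
Section~\ref{sec:float} puts clocks in a form suitable for rounding.
Section~\ref{sec:games} proves the theorem on games and its corollaries, and Section~\ref{sec:ltl} applies it to LTL.
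Section~\ref{sec:concl} lists some open questions.

\subsection{Related work}
The aim of a qualitative formula whose size ignores the distances comes from \cite{FS09}; the proofs below do not use the results of that paper.
Alur, Feder, and Henzinger \cite{AFH96} showed that giving up punctual intervals makes dense-time metric logic decidable, at a cost that still depends on the constants.

Timed games \cite{MPS95} are classically solved on the region graph \cite{AD94}.
Hendriks and Larsen \cite{HL02} accelerate certain cycles of automata with several time scales, and Heim and Dimitrova \cite{HD23} give a symbolic method for synthesis with large timers.
These methods are exact, and so remain subject to the lower bounds above.
Work on robustness, such as \cite{Pur00,CHP11}, studies whether correctness survives perturbations, again through regions.
To our knowledge, no polynomial approximation scheme was known for timed games with two or more clocks.

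Algorithms that may violate numerical constraints by a factor $1+\eps$ are known in other settings.
Colcombet and Daviaud \cite{CD16} compare distance automata in this sense.
Lampis \cite{Lam14} and Dreier, Ganian, and Hamm \cite{DGH23} round numbers geometrically in dynamic programs on graphs.
They keep the accumulated error small, by randomization or by balancing the additions.
Here an opponent dictates the additions, and the error along a fixed sequence of moves is not small.
Corollary~\ref{cor:smoothed} follows a familiar pattern of smoothed analysis \cite{ST04,BV06}: a random instance is unlikely to be close to the threshold at which the answer changes.

Section~\ref{sec:ltl} measures distances by counting auxiliary ticks.
This device is a refinement of the alternating colors of \cite{KPV09} and of the clocks of \cite{CKL10}.

\section{Definitions}\label{sec:defs}
$\Nat$ includes $0$, and $[a..b]$ is the set of integers from $a$ to $b$.
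A \emph{tolerance} $\eps$ is the reciprocal of an integer greater than $1$.
Constants are written in binary.
The \emph{size} of a formula or game counts each constant as one symbol; their total length is referred to as the \emph{number of digits}.

\subsection{Metric LTL}

\paragraph{Syntax and semantics.}
Formulas are in negation normal form:
\[
\phi ::= \top \mid \bot \mid p \mid \neg p \mid \phi\wedge\phi \mid \phi\vee\phi \mid \phi\,\Un_{[a,b]}\,\phi \mid \phi\,\Rl_{[a,b]}\,\phi
\]
with $a\in\Nat$ and $b\in\Nat\cup\{\infty\}$.
They are interpreted at positions $i\in\Nat$ of an infinite word whose letters are sets of propositions.
\begin{itemize}
\item $\phi_1\Un_{[a,b]}\phi_2$ holds at $i$ iff, for some $j\ge i$: $j-i\ge a$, $j-i\le b$, $\phi_2$ holds at $j$, and $\phi_1$ holds throughout $[i..j-1]$.
\item $\phi_1\Rl_{[a,b]}\phi_2$ holds at $i$ iff, for all $j\ge i$: $j-i<a$, or $j-i>b$, or $\phi_2$ holds at $j$, or $\phi_1$ holds somewhere in $[i..j-1]$.
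\end{itemize}
Write $\Nx^d\phi$ for $\top\Un_{[d,d]}\phi$ and $\Al\phi$ for $\bot\Rl_{[0,\infty]}\phi$.
A formula is \emph{qualitative} if all its intervals are $[0,\infty]$.
It is \emph{satisfiable} if it holds at position $0$ of some word.
Given a partition of the propositions into inputs and outputs, it is \emph{realizable} if some strategy, choosing the outputs at each position from the inputs seen so far, produces only words that satisfy it.

\paragraph{Relaxation.}
The formula $\phi^\eps$ is obtained by moving each finite endpoint $c$ by $\fl{\eps c}$, outward for $\Un$ and inward for $\Rl$.
Hence $\phi$ implies $\phi^\eps$, and constants below $1/\eps$ do not change.
For instance, $(\Nx^dp)^\eps$ asks for $p$ at some distance within $\eps d$ of $d$.

\begin{example}\label{ex:coincidence}
Consider
\[
p\ \wedge\ \Al(p\Rightarrow\Nx^a q)\ \wedge\ \Al(q\Rightarrow\Nx^a q')\ \wedge\ \Al(p\Rightarrow\Nx^b\neg q').
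\]
It is unsatisfiable for $b=2a$.
For $b=2a+1$ it has a model of period $10a$, in which $p,q,q'$ hold only at the offsets $0,a,2a$ respectively.
The number of changes per period is bounded independently of $a$, also for the truth values of the distance subformulas.
The bounded-variability construction of \cite[Section~5.2]{FS09} sees the distances only through their order and through those consecutive differences that do not exceed the variability bound.
For large $a$ it therefore returns the same formula in both cases.
A tolerance forgets such coincidences explicitly: for large $a$, both relaxed formulas are satisfiable. \exend
\end{example}

\subsection{Timed games}

\paragraph{Syntax and semantics.}
A \emph{timed game} $\Gm$ has finitely many states, each owned by Eve or by Adam, an initial state, $k\ge1$ clocks, and finitely many edges between states.
An edge carries:
\begin{itemize}
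\item a \emph{guard}, which is a conjunction of tests $x\le d$ or $x\ge d$, for clocks $x$ and constants $d\in\Nat$;
\item an operation, which is \emph{skip}, \emph{wait}, or \emph{reset} $x$;
\item a priority in $\Nat$.
\end{itemize}
The size $|\Gm|$ is the total number of states, clocks, edges, and tests.

All clocks start at $0$.
The owner of the current state takes an outgoing edge whose guard holds, and loses if there is none.
A reset sets one clock to $0$.
Over \emph{discrete time}, a wait adds $1$ to all clocks.
Over \emph{dense time}, it adds a nonnegative real chosen by the mover, and tests may also be strict.
Eve wins an infinite play iff the highest priority taken infinitely often is even.

The usual timed transition (a delay, a guard, and several resets) is a sequence of such edges.
Reachability, safety, and B\"uchi objectives need two priorities.
A timed automaton is a game in which Eve owns every state.
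A \emph{qualitative game} is a finite parity game without clocks.

\paragraph{Relaxation.}
To move a constant \emph{in Eve's favor} is to weaken the test if it lies on an edge of Eve, and to strengthen it if it lies on an edge of Adam.
This can only help Eve.
The game $\Gm^\eps$ has every constant $d$ moved by $\fl{\eps d}$ in Eve's favor.
An equality test of Adam may become unsatisfiable in this way.
A timeout that should become a window is modeled by letting Eve announce it, as in Section~\ref{sec:ltl}.

\begin{example}[The server]\label{ex:server}
A server runs jobs one after the other.
Clock $x$ is reset when a job starts, and Adam lets the job last any number of time units in $[1..a]$.
Clock $u$ measures the time since the last backup.
After each job Eve needs $u\le c$ to continue, and if $u\ge b$ she may take a backup and reset $u$.
She wins by continuing forever.
For $b\ge1$ she wins iff $c\ge a+b-1$, because Adam can reach $u=b-1$ with unit jobs and then submit a longest job.
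The game has constant size, but up to $b$ jobs precede the first backup. \exend
\end{example}

The following facts are known.
\begin{proposition}\label{prop:known}
\begin{enumerate}
\item Satisfiability is PSPACE-complete for qualitative formulas \cite{SC85} and EXPSPACE-complete for all formulas \cite{AH93,AH94}.
\item Timed reachability games with two clocks are EXPTIME-complete, as they include countdown games \cite{JSL08,JT07}.
\item Qualitative games are positionally determined. They are solvable in polynomial time for a fixed number of priorities, and in quasi-polynomial time in general \cite{CJKLS17}.
\end{enumerate}
\end{proposition}

\section{A floating-point form for clocks}\label{sec:float}
Throughout this section, fix a discrete-time game $\Gm$ with $k$ clocks and a tolerance $\eps$.

\subsection{Gap form}
List the clocks in the order of their latest resets, oldest first; the initial order is arbitrary.
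The \emph{gaps} $y_1,\dots,y_k\in\Nat$ are defined by requiring that the $j$-th clock of the list has value $y_j+\dots+y_k$.
By convention $y_{k+1}=1$ at all times.
Every move has a \emph{level}, and acts on the gaps as follows.
\begin{itemize}
\item A skip has level $k+1$ and changes nothing.
\item A wait has level $k$ and replaces $y_k$ by $y_k+y_{k+1}$.
\item Resetting the $(j+1)$-th clock of the list, for $j\in[0..k-1]$, has level $j$. If $j\ge1$ it replaces $y_j$ by $y_j+y_{j+1}$. It then replaces $(y_{j+1},\dots,y_k)$ by $(y_{j+2},\dots,y_k,0)$ and moves that clock to the end of the list.
\end{itemize}
Thus a move of level $j\in[1..k]$ performs a single addition, with \emph{addend} $y_{j+1}$, and leaves $y_1,\dots,y_{j-1}$ alone.

\subsection{Measuring errors}
Let $D$ consist of $1$ and the positive constants of $\Gm$, and let $m=|D|$.
Put $\eta=\eps/(24k)$, and let $s$ be the least positive integer such that
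\begin{equation}\label{eq:s}
2\,|\Gm|^2\,k!\;C^k\ \le\ \eta\,2^s, \qquad\text{where } C=1+m(ks+2)/\eta .
\end{equation}
Any upper bound on $|\Gm|$ may be used in its place.
Since $k,m\le|\Gm|$, we have $s=O(k\log(|\Gm|/\eps))$.
Put $\sigma=2^{-s}$, and note that $k\sigma\le1$.

For $j\in[1..k+1]$ and $y,z\in\Nat$, the \emph{excess} of $z$ over $y$ is $\Delta_j(y,z)=0$ if $z\le y$, and otherwise
\[
\Delta_j(y,z)=\max_{d\in D}\ \ln\frac{\min(z,2d)+\sigma^jd}{\min(y,2d)+\sigma^jd}\,.
\]
Let $\rho_j(y,z)=\max(\Delta_j(y,z),\Delta_j(z,y))$.
This is a relative error that pays little attention to magnitudes far from every constant.
Directly from the definition, $\Delta_j$ obeys the triangle inequality, is nonincreasing in $y$ and nondecreasing in $z$, and satisfies $\Delta_j\le\Delta_{j+1}$.

\begin{lemma}\label{lem:errors}
\begin{enumerate}
\item[(a)] Let $j\le k$. If $\Delta_j(y,z)\le\alpha$ and $\Delta_{j+1}(u,v)\le\alpha$, then $\Delta_j(y+u,z+v)\le\alpha+\sigma$.
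\item[(b)] $\Nat$ can be partitioned into at most $C$ intervals, called \emph{cells}, such that $\rho_j(y,z)\le\eta$ whenever $j\le k$ and $y,z$ share a cell.
\item[(c)] Let two gap vectors satisfy $\rho_j(y_j,z_j)\le\eps/12$ for all $j\le k$. Then $y_j=0$ iff $z_j=0$. Moreover, for all $i\le k$ and $d\in D$, the sums $v=y_i+\dots+y_k$ and $v'=z_i+\dots+z_k$ satisfy
\[
|\min(v,2d)-\min(v',2d)|\le\fl{\eps d/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a given $d\in D$, write $\bar y$ for $\min(y,2d)$.

(a) Fix $d$ and let $g=\sigma^jd$.
If $y+u\ge2d$, the ratio for $d$ is at most $1$.
Otherwise $\bar z+g\le e^\alpha(y+g)$ and $\bar v\le e^\alpha(u+\sigma g)$, so
\[
\overline{z+v}+g\ \le\ \bar z+\bar v+g\ \le\ e^\alpha(1+\sigma)(y+u+g).
\]

(b) The function $\lambda(y)=\sum_{d\in D}\ln(\min(y,2d)+\sigma^kd)$ is nondecreasing, and $\rho_j(y,z)\le\rho_k(y,z)\le|\lambda(y)-\lambda(z)|$.
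Its values lie in an interval of length $m\ln(1+2\sigma^{-k})\le m(ks+2)$.
Cut this interval into pieces of length at most $\eta$ and take their preimages.

(c) Since $1\in D$, we have $\rho_j(0,z)\ge\ln2>\eps/12$ for $z\ge1$, which proves the first claim.
Let $\mu=e^{\eps/12}-1\le\eps/6$.
From $\rho_1\le\rho_j$ we get $\bar z_j\le\bar y_j+\mu(\bar y_j+\sigma d)$.
If $v<2d$, summing over $j\ge i$ gives
\[
\min(v',2d)\ \le\ v+\mu(2d+k\sigma d)\ \le\ \min(v,2d)+\eps d/2 .
\]
The resulting inequality is trivial if $v\ge2d$.
Symmetry and integrality complete the proof.
\end{proof}

\subsection{Roundings}
Write $\ell(y)=\fl{\log_2y}$, and let $M=2^{\ell(\max D)+2}$, so that $M>2d$ for all $d\in D$.
A \emph{rounding} is a map $r:\Nat\to[0..M]$ such that, for all $y$,
\[
r(0)=0,\qquad r(r(y))=r(y),\qquad r(y)\ge\min(y,M),\qquad \Delta_k(y,r(y))\le\sigma .
\]
The third condition implies $\Delta_j(r(y),y)=0$.
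So Lemma~\ref{lem:errors}(a) and the triangle inequality give, for any roundings $r,r'$ and $j\le k$,
\begin{equation}\label{eq:step}
\Delta_j\big(r(y+u),\,r'(z+v)\big)\ \le\ \max\big(\Delta_j(y,z),\,\Delta_{j+1}(u,v)\big)+2\sigma .
\end{equation}

Two roundings will be used.
The \emph{exact} one is $r_0(y)=\min(y,M)$.
For the other, consider the bit positions
\[
L=\Nat\cap\bigcup_{d\in D}\,[\ell(d)-(k+1)s\,..\,\ell(d)+2].
\]
Let $\Flt$ be the set of numbers in $[0..M]$ whose $1$-bits all lie in $L$ and within $s+1$ consecutive positions.
It contains $0$, $1$, and $M$.
Let $r_1(y)$ be the least member of $\Flt$ that is at least $\min(y,M)$.

\begin{lemma}\label{lem:float}
$r_1$ is a rounding, and $|\Flt|\le1+2^sm((k+1)s+3)$.
\end{lemma}
\begin{proof}
A nonzero member of $\Flt$ is determined by the position of its lowest $1$-bit and by the next $s$ bits; this gives the bound.
Only the last condition on roundings needs proof.
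Fix $d\in D$.
If $y=0$ or $y\ge2d$, the ratio for $d$ is $1$.
Otherwise $\ell(y)\le\ell(d)+1$.
Let $i=\max(0,\,\ell(y)-s,\,\ell(d)-(k+1)s)$, and let $z$ be the least multiple of $2^i$ with $z\ge y$.
Either the $1$-bits of $z$ lie in $[i..\ell(y)]$, or $z$ has a single $1$-bit, at a position in $[i..\ell(d)+2]$.
In both cases $z\in\Flt$.
If $i=0$ then $z=y$, and otherwise $z-y<2^i\le\sigma(y+\sigma^kd)$.
As $r_1(y)\le z$, the ratio for $d$ is at most $1+\sigma$.
\end{proof}

\section{Reducing timed games to qualitative games}\label{sec:games}
This section proves the main result.

\begin{theorem}\label{th:games}
Let $\Gm$ be a timed game with $k$ clocks, over discrete or dense time, and let $\eps$ be a tolerance.
There is a qualitative game $\Hm$ of size $(|\Gm|/\eps)^{O(k^2)}$ such that:
\begin{itemize}
\item if Eve wins $\Gm$, then she wins $\Hm$;
\item if Eve wins $\Hm$, then she wins $\Gm^\eps$.
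\end{itemize}
$\Hm$ has at most two more priorities than $\Gm$.
It can be built in time polynomial in the stated size bound and in the number of digits.
\end{theorem}

\subsection{Discrete time}

\paragraph{Informal presentation.}
The game $\Hm$ is $\Gm$ in gap form, with all additions rounded by $r_1$ and with half of the tolerance.
Both implications amount to moving a winning strategy from one rounding to another.
Eve does so by keeping a \emph{shadow}: a play of the game she knows how to win, which tells her what to do in the real game.

The two versions of a gap drift apart as additions accumulate.
After each addition, Eve therefore looks at all the other ways in which her strategy could have reached a similar situation.
She adopts the one that brings the gap closest to its real value.
Each addition creates very little error, so a sizable error needs many additions.
Among them, two must occur in similar situations, and then one of the two shadows would have been a better choice than the other.

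The gap form keeps the number of situations small.
While a gap grows, the older gaps are frozen and need not be remembered.
The younger ones need be remembered only coarsely, since they have just shifted by one place, and this happens to a number fewer than $k$ times.

\begin{example}
In Example~\ref{ex:server}, the start of a job adds the duration of the previous job to the gap $y_1=u-x$.
Let $b$ be huge.
Under $r_1$ each such addition moves $y_1$ at least to the next member of $\Flt$, so about $|\Flt|$ unit jobs suffice to reach $b$, where the exact game needs $b$ of them.
If the real game is the rounded one, Eve keeps inserting imaginary unit jobs into her shadow.
If it is the exact one, she keeps deleting them. \exend
\end{example}

\paragraph{Formal presentation.}
For a rounding $r$ and $c\in\{0,1,2\}$, let $\Gm[r,c]$ be $\Gm$ in gap form, with two changes.
The result of the addition made by a move is passed through $r$, and every constant $d$ is moved by $c\fl{\eps d/2}$ in Eve's favor.
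Tests are evaluated on the exact sums of the stored gaps.
Define
\[
\Hm=\Gm[r_1,1].
\]
Its correctness rests on the following lemma.

\begin{lemma}\label{lem:transfer}
Let $r,r'$ be roundings and $c\in\{0,1\}$.
If Eve wins $\Gm[r,c]$, then she wins $\Gm[r',c+1]$.
\end{lemma}
\begin{proof}
Fix a winning strategy $S$ in $\Gm[r,c]$.
Along with the \emph{real} play of $\Gm[r',c+1]$, Eve maintains a \emph{shadow}, which is a finite play of $\Gm[r,c]$ consistent with $S$.
Write $y_j$ for the current gaps of the shadow and $z_j$ for the real ones.
The \emph{$j$-epoch} of a finite play is its longest suffix whose moves all have level at least $j$.
Put $\alpha_j=2(k+1-j)\eta$, so that $\alpha_{k+1}=0$ and $\alpha_1=\eps/12$.
The following invariants hold initially and will be maintained.
\begin{enumerate}
\item[(I1)] The two plays end in the same state, with the same order of clocks.
\item[(I2)] For $j\in[1..k+1]$, their $j$-epochs are both empty or have the same highest priority.
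\item[(I3)] For $j\in[1..k+1]$, $\rho_j(y_j,z_j)\le\alpha_j$.
\end{enumerate}

\paragraph{Copying a move.}
A constant $d>0$ stays below $2d$ when it is moved, so its test depends only on the clock value truncated at $2d$.
By (I3) and Lemma~\ref{lem:errors}(c), the truncated values in the two plays differ by at most $\fl{\eps d/2}$, and tests against $0$ have the same outcome.
Hence an edge of Eve that is enabled in the shadow is enabled in the real play.
Likewise, an edge of Adam that is enabled in the real play is enabled in the shadow.

At her states, Eve takes the edge that $S$ prescribes for the shadow; in particular she is never stuck.
Whoever moves, the edge is appended to the shadow.
It has the same level in both plays, and (I1) and (I2) are preserved.
By Lemma~\ref{lem:errors}(c), its addend, if any, is zero in both plays or positive in both.

\paragraph{Correcting the shadow.}
Suppose that the move just copied has level $j\in[1..k]$.
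Write the shadow as $hg$, where $g$ is its $j$-epoch.
A \emph{candidate} is a finite play $hg'$ of $\Gm[r,c]$, consistent with $S$, such that $g'$ has only moves of level at least $j$ and ends with a move of level $j$.
Its \emph{value} is its final $j$-th gap.
Its \emph{key} consists of:
\begin{itemize}
\item its final state and order of clocks;
\item the highest priority in $g'$;
\item the cells of its final gaps with indices $j+1,\dots,k$.
\end{itemize}
There are at most $|\Gm|^2k!\,C^{k-1}$ keys.
Eve considers the candidates that have the same key as $hg$ and a value between $y_j$ and $z_j$, endpoints included; $hg$ is one of them.
She takes as her new shadow one whose value is closest to $z_j$, and keeps $hg$ if it is already closest.

This correction preserves (I1).
It also preserves (I2): for $i>j$ the $i$-epoch stays empty, and for $i\le j$ its suffix $g$ is replaced by one with the same highest priority.
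It does not affect $h$ or the gaps $y_1,\dots,y_{j-1}$.
Consequently, as long as the real play makes no move of level below $j$, \emph{the set of candidates of level $j$ stays the same}, and $y_j$ changes only at moves of level $j$ and their corrections.

\paragraph{The error stays small.}
Assume that (I3) has held so far, and fix $j\le k$.
We prove that it holds for $j$ after the current move and its correction.
Put $\beta=\alpha_{j+1}+\eta$, so that $\beta\ge\eta$ and $\alpha_j=\beta+\eta$.

Let $y^0,z^0$ be the $j$-th gaps at the start of the current real $j$-epoch.
Let $y^t,z^t$ be their values after the $t$-th move of level $j$ in that epoch.
All these values are taken after the correction, if there is one.
The epoch begins at the start of the play or just after a move of level below $j$.
At that point the $j$-th gaps are both set to $0$, or are inherited from index $j+1$; a correction may then move the shadow's gap within its cell.
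Hence $\rho_j(y^0,z^0)\le\alpha_{j+1}+\eta=\beta$.

Let $E_t$ denote either $\Delta_j(y^t,z^t)$ for all $t$, or $\Delta_j(z^t,y^t)$ for all $t$.
A correction moves $y_j$ toward $z_j$ without crossing it, and so increases neither quantity.
By \eqref{eq:step} and (I3) for the addends,
\[
E_0\le\beta,\qquad E_t\le\max(E_{t-1},\beta)+2\sigma .
\]
Suppose that $E_T>\beta+\eta$, and let $t_0<T$ be the last index with $E_{t_0}\le\beta$.
Call $t\in[t_0+1..T]$ a \emph{record} if $E_t$ exceeds all of $E_{t_0},\dots,E_{t-1}$.
The first record is at most $\beta+2\sigma$, and each further one adds at most $2\sigma$.
So there are more than $\eta/(2\sigma)$ records, and by \eqref{eq:s} more than $|\Gm|^2k!\,C^k$.
Hence there are records $t<t'$ at which the shadow has the same key and for which $z^t$ and $z^{t'}$ share a cell.
Note that $z^t\le z^{t'}$.
There are two cases.
\begin{enumerate}
\item \emph{The real gap is ahead}: $E_i=\Delta_j(y^i,z^i)$.
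Then $y^i<z^i$ for $i\in[t_0+1..T]$.
The corrections at these indices do not decrease the shadow's gap, so $y^{t_0}\le\dots\le y^T$.
Since $E_{t'}>E_{t'-1}$, it follows that $z^{t'}>z^{t'-1}$.
Stored gaps are fixed by the rounding, so the real addend at $t'$ is positive, and then so is the shadow's.
As $y^{t'-1}<M$, we get $y^t\le y^{t'-1}<y^{t'}$.

Moreover $y^{t'}<z^t$.
Otherwise $z^t\le y^{t'}<z^{t'}$ would lie in one cell, giving $E_{t'}\le\eta\le\beta$.
Thus $y^t<y^{t'}<z^t$.
But the shadow at $t'$ was already a candidate at $t$, with the right key.
This contradicts the choice of $y^t$.

\item \emph{The real gap is behind}: $E_i=\Delta_j(z^i,y^i)$.
Then $z^i<y^i$ for $i\in[t_0+1..T]$.
We have $y^t>z^{t'}$, since otherwise $z^t<y^t\le z^{t'}$ would lie in one cell, giving $E_t\le\beta$.
Let $\hat y$ be the shadow's gap just before the correction at $t'$, so that $z^{t'}<y^{t'}\le\hat y$.
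If $y^t\le\hat y$, the shadow at $t$ is among the candidates that Eve considers at $t'$, and $y^{t'}\le y^t$.
If $y^t>\hat y$, this inequality is immediate.
Thus $z^t\le z^{t'}<y^{t'}\le y^t$, whence $E_{t'}\le E_t$.
This contradicts the fact that $t'$ is a record.
\end{enumerate}
So both excesses are at most $\beta+\eta=\alpha_j$, and (I3) is maintained.

\paragraph{Eve wins.}
Since Eve is never stuck, consider an infinite real play.
Let $j$ be the least level that occurs infinitely often.
If $j=k+1$, there are finitely many corrections.
The shadows then converge to a play consistent with $S$ that ends with the same edges as the real play, and Eve wins.

Let $j\le k$.
We claim that corrections of level at most $j$ change the shadow only finitely often.
Only level $j\ge1$ needs an argument.
Eventually $z_j$ is nondecreasing, and hence equal to a constant $z$.
If $z<M$, the addends of level $j$ are eventually zero in both plays, and only corrections change $y_j$.
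If $z=M$, additions can only bring $y_j$ closer to $z$.
Either way, $|y_j-z|$ eventually never increases, and it drops whenever a correction of level $j$ changes the shadow.
This proves the claim.

Go past the last such change and the last move of level below $j$.
Let $h_1,h_2,\dots$ be the shadows just after the subsequent moves of level $j$.
Corrections of level above $j$ alter only the $(j+1)$-epoch.
So $h_{i+1}$ is $h_i$ followed by a $(j+1)$-epoch and by one edge copied from the real play.
By (I2), this extension has the same highest priority as the corresponding segment of the real play.
The limit of the $h_i$ is an infinite play consistent with $S$, and its highest recurring priority is that of the real play.
That priority is therefore even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:games} for discrete time]
Truncating gaps at $M$ changes the outcome of no test.
So $\Gm[r_0,0]$ has the same winner as $\Gm$.
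As $2\fl{\eps d/2}\le\fl{\eps d}$, Eve wins $\Gm^\eps$ if she wins $\Gm[r_0,2]$.
Lemma~\ref{lem:transfer} leads from $\Gm[r_0,0]$ to $\Hm$, and from $\Hm$ to $\Gm[r_0,2]$.

A position of $\Hm$ consists of a state, an order of clocks, and $k$ members of $\Flt$.
By Lemma~\ref{lem:float} and the bound on $s$, there are at most $|\Gm|\,k!\,|\Flt|^k=(|\Gm|/\eps)^{O(k^2)}$ positions.
Each has at most $|\Gm|$ moves, which are found by listing $\Flt$, adding, and comparing.
The priorities are those of $\Gm$.
\end{proof}

The proof also yields a controller for $\Gm^\eps$.
Take $S$ to be a positional strategy in $\Hm$.
Of the shadow, Eve needs only the current position and, for each epoch, its first position and highest priority.
She finds the keys and values of the candidates by a graph search in $\Hm$.

\subsection{Dense time}
\begin{proof}[Proof of Theorem~\ref{th:games} for dense time]
We apply the region construction \cite{AD94} to the fractional parts only.
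Let $\tau$ be the elapsed time and $\tau_x$ the time of the latest reset of $x$, initially $0$.
Write $\{\cdot\}$ for the fractional part, and put $u_x=\fl{\tau}-\fl{\tau_x}$.
Then $x=u_x+\{\tau\}-\{\tau_x\}$.
Hence a test of $x$ against $d$ is equivalent to a non-strict test of $u_x$ against $d+c$.
The offset $c\in\{-1,0,1\}$ depends only on the comparison symbol and on the sign of $\{\tau\}-\{\tau_x\}$.
Configurations that agree on the state, on all $u_x$, and on the weak order of $0$, $\{\tau\}$ and the $\{\tau_x\}$ are bisimilar.

Build a discrete-time game $\Gm'$ whose clocks are the $u_x$ and whose states also record this weak order.
Tests are translated as above, and edges that would need $u_x\le-1$ are deleted.
A reset of $x$ resets $u_x$ and puts $\{\tau_x\}$ at $\{\tau\}$.
A delay becomes a sequence of elementary steps that the mover may stop at any time.
Each step advances $\{\tau\}$ to the next point, or the next open interval, determined by $0$ and the $\{\tau_x\}$.
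The step that wraps around to $0$ is a wait, and the others are skips.
Raise all original priorities by $2$, and give elementary steps priority $1$ if they are Eve's and $0$ if they are Adam's.
Then a player who never ends a delay loses, so $\Gm'$ has the same winner as $\Gm$.

For every $d\in\Nat$ we have $\fl{\eps(d+1)/2}\le\fl{\eps d}$.
So if Eve wins $(\Gm')^{\eps/2}$, she wins $(\Gm^\eps)'$ and hence $\Gm^\eps$.
Apply the discrete-time construction to $\Gm'$ with tolerance $\eps/2$.
The game $\Gm'$ has size $|\Gm|\,(k+2)^{O(k)}$, but only $k$ clocks and at most $3|\Gm|$ distinct constants.
Thus \eqref{eq:s} still gives $s=O(k\log(|\Gm|/\eps))$, and the size bound follows as before.
\end{proof}

\subsection{Games with a fixed number of clocks}
The first corollary is immediate from Theorem~\ref{th:games} and Proposition~\ref{prop:known}(3).

\begin{corollary}\label{cor:fptas}
Fix the numbers of clocks and of priorities.
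In time polynomial in $|\Gm|$, $1/\eps$, and the number of digits, one can output a true statement among ``Adam wins $\Gm$'' and ``Eve wins $\Gm^\eps$''.
If only the number of clocks is fixed, quasi-polynomial time suffices.
\end{corollary}

For most choices of the constants, the tolerance does not change the winner.
The approximation then gives exact answers.

\begin{corollary}\label{cor:smoothed}
Fix the numbers of clocks and of priorities, and let $\theta,\zeta$ be reciprocals of integers greater than $1$.
In an arbitrary game $\Gm$, replace each occurrence of a constant $d$ by the integer nearest to $d(1+\theta u)$, with $u$ drawn uniformly from $[-1,1]$, independently for each occurrence.
There is an algorithm that never gives a wrong answer, and that names the winner of the perturbed game with probability at least $1-\zeta$.
It runs in time polynomial in $|\Gm|$, $1/\theta$, $1/\zeta$, and the number of digits.
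\end{corollary}
\begin{proof}
Let $\Gm(\mathbf u)$ be the perturbed game.
Reverse the signs of some coordinates, so that increasing any coordinate of $\mathbf u$ favors Eve.
Let $f(\mathbf u)$ be $1$ if Eve wins $\Gm(\mathbf u)$ and $0$ otherwise; $f$ is monotone.

Put $\eps=\theta\zeta/(2|\Gm|)$.
Run the algorithm of Corollary~\ref{cor:fptas} on $\Gm(\mathbf u)$, and again with the players exchanged and all priorities raised by $1$.
If either run reports that its protagonist loses, the winner is known.
Otherwise each player wins the game relaxed in his or her own favor.

A perturbed constant is at most $2d$, so relaxation moves it by an integer that is at most $2\eps d$.
Shifting its coordinate by $h=2\eps/\theta$ moves it at least as far, and leaves it nonnegative because $\theta+2\eps\le1$.
So in the inconclusive case $f(\mathbf u+h\mathbf 1)=1$ and $f(\mathbf u-h\mathbf 1)=0$.
By monotonicity, this event has probability $\mathbb E f(\mathbf u+h\mathbf 1)-\mathbb E f(\mathbf u-h\mathbf 1)$.
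That is at most the total variation distance between the two shifted cubes, which is at most $|\Gm|\,h=\zeta$.
\end{proof}

\section{Reducing metric LTL to qualitative LTL}\label{sec:ltl}
This section returns to the question of \cite{FS09}.
It places no bound on variability or on the number of distinct distances.

\begin{theorem}\label{th:ltl}
Let $\phi$ be a formula of size $n$, and let $\eps$ be a tolerance.
\begin{enumerate}
\item In time polynomial in $n$, $1/\eps$, and the number of digits, one can build a qualitative formula $\xi$ of size $\poly(n,1/\eps)$ such that
\[
\phi\text{ satisfiable}\ \Longrightarrow\ \xi\text{ satisfiable}\ \Longrightarrow\ \phi^\eps\text{ satisfiable}.
\]
\item In time $2^{2^{\poly(n,1/\eps)}}$ plus a polynomial in the number of digits, one can output a true statement among ``$\phi$ is unrealizable'' and ``$\phi^\eps$ is realizable''.
\end{enumerate}
\end{theorem}

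\paragraph{Informal presentation.}
Each large distance receives a clock, with which Eve emits a tick about $8/\eps$ times over that distance.
Comparisons of distances are replaced by counts of ticks.
An automaton of exponential size checks the counts, and Theorem~\ref{th:games} removes the clocks.
Since the exponent in that theorem is polynomial in $k$, the positions of the resulting game have polynomially many bits.

\paragraph{Detailed construction.}
Let $B=8/\eps$, and call a finite endpoint $c$ of $\phi$ \emph{large} if $c\ge B$.
For large $c$, put $P_c=\fl{c/B}$ and $\kappa_c=\fl{c/P_c}$.
Then
\[
B\le\kappa_c<2B,\qquad \kappa_cP_c\le c<(\kappa_c+1)P_c .
\]
Introduce a fresh proposition $t_c$, and let $N_c(i,j)$ be the number of positions in $[i+1..j]$ at which it holds.
Define a property $\phi^\#$ of words by changing the semantic clauses of $\phi$, for every large $c$:
\begin{itemize}
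\item $j-i\le c$ and $j-i<c$ become $N_c(i,j)\le\kappa_c+1$;
\item $j-i\ge c$ and $j-i>c$ become $N_c(i,j)\ge\kappa_c$.
\end{itemize}
A word is \emph{$\delta$-regular} if, for every large $c$, the positions of $t_c$ form an infinite sequence $i_1<i_2<\cdots$ with $|i_{l+1}-i_l-P_c|\le\delta P_c$ for all $l\ge0$, where $i_0=0$.

Two lemmas are needed.
The first compares $\phi^\#$ with $\phi$.

\begin{lemma}\label{lem:ticks}
On $0$-regular words, $\phi$ implies $\phi^\#$.
On $(1/B)$-regular words, $\phi^\#$ implies $\phi^\eps$.
\end{lemma}
\begin{proof}
Comparisons and subformulas occur positively in the semantic clauses.
By structural induction, it suffices to check the implications for single comparisons.
Drop the subscript $c$.

On a $0$-regular word, $j-i\le c<(\kappa+1)P$ implies $N(i,j)\le\kappa+1$.
Similarly, $j-i\ge c\ge\kappa P$ implies $N(i,j)\ge\kappa$.

On a $(1/B)$-regular word, $N(i,j)\le\kappa+1$ implies
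\[
j-i<(\kappa+2)(1+1/B)P\le(1+2/B)(1+1/B)\,c\le(1+\eps/2)\,c ,
\]
and $N(i,j)\ge\kappa$ implies
\[
j-i>(\kappa-1)(1-1/B)P\ge(1-2/B)(1-1/B)\,c\ge(1-\eps/2)\,c .
\]
Finally $\eps c/2\le\fl{\eps c}$, because $\eps c\ge8$.
\end{proof}

The second lemma shows that the arithmetic of $\Hm$ does not need the original constants either.
It uses the notation of Section~\ref{sec:float}.

\begin{lemma}\label{lem:short}
The gaps and thresholds of $\Gm[r_1,1]$ can be encoded with $O(mks)$ bits each.
Given $O(mks)$ bits of further data, rounded additions and tests are computable on the codes in time $\poly(m,k,s)$.
These data, and the codes of the thresholds, are computable in time polynomial in $m,k,s$ and the number of digits of $D$.
\end{lemma}
\begin{proof}
Let $L^+$ consist of $L$ and the $s+1$ positions above each member of $L$; it has $O(mks)$ members.
Encode a number whose $1$-bits lie in $L^+$ by deleting all other positions.
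This preserves order.
In a sum of at most $k+1\le2^{s+1}$ members of $\Flt$, no carry leaves $L^+$, so the encoding commutes with such sums.
Two positions of $L$ with a deleted position between them remain more than $s$ apart.
Hence membership in $\Flt$, and the map $r_1$, can be computed on codes from the images of $L$ and $M$.

It remains to treat the $O(m)$ thresholds.
Replace that of an upper test by the largest encodable number not above it, and that of a lower test by the least encodable number not below it.
No test on a sum of gaps changes its outcome.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ltl}]
The property $\phi^\#$ is accepted by an alternating B\"uchi automaton with $O(nB^2)$ states.
It is the usual automaton for LTL, where the state of a pending $\Un$ or $\Rl$ subformula also holds one counter for each finite endpoint.
The counter counts ticks if the endpoint is large and positions otherwise, and it stops at $2B+1$.
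The states of $\Rl$ subformulas are accepting.
By \cite{MH84}, there is an equivalent nondeterministic B\"uchi automaton $\mathcal A$ whose states have $O(nB^2)$ bits and whose transitions are recognizable in polynomial space.

(1) Build a discrete-time game $\Gm$ in which Eve owns every state.
It has a clock $x_c$ for each large $c$, or one unused clock if there is none.
In each round Eve picks a letter and a transition of $\mathcal A$ on it.
The guard requires $x_c\le P_c$ for every large $c$, and $x_c\ge P_c$ if $t_c$ belongs to the letter.
Further edges then reset each $x_c$ with $t_c$ in the letter, and wait once.
The priorities express acceptance by $\mathcal A$.

Eve wins $\Gm$ iff some $0$-regular word has the property $\phi^\#$.
She wins $\Gm^{1/B}$ iff some $(1/B)$-regular word has it.
Any model of $\phi$ can be given $0$-regular ticks.
Let $\Hm$ be the game of Theorem~\ref{th:games} for $\Gm$ and tolerance $1/B$.
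By Lemma~\ref{lem:ticks},
\[
\phi\text{ satisfiable}\ \Longrightarrow\ \text{Eve wins }\Hm\ \Longrightarrow\ \phi^\eps\text{ satisfiable}.
\]
Here $|\Gm|\le2^{\poly(n,1/\eps)}$ and $k,m\le n+1$, so $s=\poly(n,1/\eps)$.
The game $\Hm$ is specified by $\phi$ without its large endpoints, the numbers $\kappa_c$, and the data and thresholds of Lemma~\ref{lem:short}.
This description has $\poly(n,1/\eps)$ bits, and can be computed within the stated time without building $\Gm$.
Positions of $\Hm$ have polynomial length, and its edges are recognizable from the description in polynomial space.
Eve wins iff $\Hm$ has a reachable accepting cycle, which is a PSPACE question about the description.
By Proposition~\ref{prop:known}(1), it reduces in polynomial time to the satisfiability of a qualitative formula $\xi$.

(2) Replace $\mathcal A$ by an equivalent deterministic parity automaton, with doubly exponentially many states and exponentially many priorities \cite{Pit07}.
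In each round let Adam first pick the inputs, and Eve the outputs and ticks, with the same guards as before.
If $\phi$ is realizable, Eve wins $\Gm$ by adding $0$-regular ticks to her strategy.
If she wins $\Gm^{1/B}$, hiding the ticks realizes $\phi^\eps$.
So it suffices to solve $\Hm$.
This game has doubly exponential size and exponentially many priorities.
After the constants are shortened by Lemma~\ref{lem:short}, it can be built and solved in doubly exponential time, by Proposition~\ref{prop:known}(3).
\end{proof}

Finally, the tolerance cannot be made exponentially small at polynomial cost.

\begin{proposition}\label{prop:limit}
Corollary~\ref{cor:fptas}, already for two clocks, and Theorem~\ref{th:ltl}(1) become false if $1/\eps$ is replaced by $\log(1/\eps)$ in their bounds.
\end{proposition}
\begin{proof}
If $1/\eps$ exceeds every constant, then $\Gm^\eps=\Gm$ and $\phi^\eps=\phi$.
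This can be achieved with $\log(1/\eps)$ linear in the number of digits.
By Proposition~\ref{prop:known}, the improved bounds would give $\mathrm{P}=\mathrm{EXPTIME}$ and $\mathrm{PSPACE}=\mathrm{EXPSPACE}$ respectively, against the hierarchy theorems.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}
In timed games and in metric LTL, the exponential cost of large constants comes from treating them as exact.
With a relative tolerance, timed games with a fixed number of clocks reduce to untimed games of polynomial size, and metric formulas reduce to qualitative formulas of polynomial size.
Neither size bound depends on the constants.

Several questions remain open:
\begin{itemize}
\item whether the exponent $O(k^2)$ in Theorem~\ref{th:games} can be lowered to $O(k)$;
\item whether similar reductions exist for probabilistic or concurrent timed games, or for stopwatches, to which the gap form does not apply;
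\item how much precision is needed in practice, since \eqref{eq:s} is a worst-case count and the construction has not been implemented.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AD94} R.~Alur and D.~L. Dill. A theory of timed automata. \emph{Theoretical Computer Science}, 126(2), 1994.
\bibitem{AFH96} R.~Alur, T.~Feder, and T.~A. Henzinger. The benefits of relaxing punctuality. \emph{Journal of the ACM}, 43(1), 1996.
\bibitem{AH93} R.~Alur and T.~A. Henzinger. Real-time logics: complexity and expressiveness. \emph{Information and Computation}, 104(1), 1993.
\bibitem{AH94} R.~Alur and T.~A. Henzinger. A really temporal logic. \emph{Journal of the ACM}, 41(1), 1994.
\bibitem{BV06} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4), 2006.
\bibitem{CJKLS17} C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li, and F.~Stephan. Deciding parity games in quasipolynomial time. In \emph{STOC}, 2017.
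\bibitem{CHP11} K.~Chatterjee, T.~A. Henzinger, and V.~S. Prabhu. Timed parity games: complexity and robustness. \emph{Logical Methods in Computer Science}, 7(4), 2011.
\bibitem{CD16} T.~Colcombet and L.~Daviaud. Approximate comparison of functions computed by distance automata. \emph{Theory of Computing Systems}, 58(4), 2016.
\bibitem{CKL10} T.~Colcombet, D.~Kuperberg, and S.~Lombardy. Regular temporal cost functions. In \emph{ICALP}, 2010.
\bibitem{DGH23} J.~Dreier, R.~Ganian, and T.~Hamm. Approximate evaluation of quantitative second order queries. arXiv:2305.02056, 2023.
\bibitem{FJ15} J.~Fearnley and M.~Jurdzi\'nski. Reachability in two-clock timed automata is PSPACE-complete. \emph{Information and Computation}, 243, 2015.
\bibitem{FS09} C.~A. Furia and P.~Spoletini. On relaxing metric information in linear temporal logic. arXiv:0906.4711, 2009.
\bibitem{HD23} P.~Heim and R.~Dimitrova. Taming large bounds in synthesis from bounded-liveness specifications. In \emph{TACAS}, 2023.
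\bibitem{HL02} M.~Hendriks and K.~G. Larsen. Exact acceleration of real-time model checking. \emph{Electronic Notes in Theoretical Computer Science}, 65(6), 2002.
\bibitem{JSL08} M.~Jurdzi\'nski, J.~Sproston, and F.~Laroussinie. Model checking probabilistic timed automata with one or two clocks. \emph{Logical Methods in Computer Science}, 4(3), 2008.
\bibitem{JT07} M.~Jurdzi\'nski and A.~Trivedi. Reachability-time games on timed automata. In \emph{ICALP}, 2007.
\bibitem{KPV09} O.~Kupferman, N.~Piterman, and M.~Y. Vardi. From liveness to promptness. \emph{Formal Methods in System Design}, 34(2), 2009.
\bibitem{Lam14} M.~Lampis. Parameterized approximation schemes using graph widths. In \emph{ICALP}, 2014.
\bibitem{MPS95} O.~Maler, A.~Pnueli, and J.~Sifakis. On the synthesis of discrete controllers for timed systems. In \emph{STACS}, 1995.
\bibitem{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science}, 32, 1984.
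\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science}, 3(3), 2007.
\bibitem{Pur00} A.~Puri. Dynamical properties of timed automata. \emph{Discrete Event Dynamic Systems}, 10, 2000.
\bibitem{SC85} A.~P. Sistla and E.~M. Clarke. The complexity of propositional linear temporal logics. \emph{Journal of the ACM}, 32(3), 1985.
\bibitem{ST04} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.
\end{thebibliography}

\end{document}
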